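# The Cost of Group Fairness throughout Policy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Reinforcement Learning (RL) in which the returns of $Z$ groups must stay within $\epsilon$ of each other at all times, while each group changes only by small reversible updates. We determine what can be reached under this requirement and how long it takes. Reachability is decidable in polynomial time for any number of groups. If each group has $n$ policies, with returns in $[0,1]$, then for fixed $Z$ and $\epsilon$ the worst-case number of updates is

$$\Theta(n^{d}),\qquad d=\min\Big\{Z,\Big\lceil \frac{1+\epsilon}{2\epsilon}\Big\rceil\Big\}.$$

Without the requirement, fewer than $Zn$ updates suffice. For trust-region methods, we exhibit problems where ordinary training reaches a fair optimum in $O(Z)$ steps and every method that stays fair needs $3^Z$. For environments with reversible feedback between episodes, we show that the optimal zero-violation regret is polynomial for each fixed tolerance, but exponential in general. Finally, with two parity constraints instead of one, reachability is PSPACE-complete already at $\epsilon=1/4$.

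## 1 Introduction

A system that learns while deployed affects people with every policy it tries. Satija et al. (2023) therefore require *demographic parity*, meaning nearly equal expected returns across groups, during the whole of learning. For tabular episodic problems they achieve this with polynomial regret. For Deep RL they give each group its own parameterized policy and make trust-region updates to one group at a time. They leave open what this second approach can achieve. In their navigation experiment it holds one group back, with a dip in that group's learning curve, until the other catches up.

We show that such setbacks can be unavoidable, and we determine how far they can compound. They arise when a group's situation can only change gradually.

**Example 1 (Trust-region training):** A lender maintains one policy per group and limits the size of each revision. As a policy becomes more profitable, the benefit to applicants may rise, fall and rise again. Whenever it falls far enough for one group, parity makes the others follow.

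**Example 2 (Feedback loops):** A college's decisions shape next year's applicant pools. Each pool changes slowly and limits the outcomes available to its group. Here it is the environment that forces gradual change, whatever algorithm the college uses.

### 1.1 Contributions and limitations

Our question is the following: *if every group can be improved quickly on its own, can all groups be improved while staying fair, and at what cost?*

Section 3 gives a complete invariant for fair reachability, computable in polynomial time (Theorem 3.1), and the exact exponent of the worst-case cost (Theorem 3.2). The exponent grows by one with each group until there are about $1/(2\epsilon)$ groups, and then it stops growing. For given training runs, the depth of their deepest dip takes the place of the range of returns (Corollary 3.3). These positive results depend on there being a single parity constraint (Theorem 3.4).

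Section 4 applies this theory to the two examples. Fairness during training can cost exponential time even when the unconstrained optimum is fair (Theorem 4.1). With feedback between episodes, the same cost appears in the regret of every zero-violation algorithm, and we give a learner that matches it up to a factor $O(Z^3n)$ (Theorem 4.2).

The upper bounds assume reversible updates and exact knowledge of the returns of neighbouring policies. Theorem 4.1 concerns a restricted policy class and does not extend to classes closed under mixtures. Theorem 4.2 places no restriction on the learner.

### 1.2 Related work

Parity of returns is studied by Wen et al. (2021), Chi et al. (2022) and Satija et al. (2023). Related work treats stepwise constraints (Deng et al., 2023), several tasks (Song et al., 2025), intersecting groups (Eaton et al., 2025) and fair long-run states (Rateike et al., 2024). Jabbari et al. (2017) prove an exponential lower bound for a different, action-based notion of fairness. Their obstacle is statistical, whereas ours persists in a known environment.

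Zero-violation regret bounds in constrained MDPs typically mix with a strictly feasible policy, in the algorithm or in its analysis (Liu et al., 2021; Zuo and Stradi, 2026). Local methods come with per-update guarantees (Achiam et al., 2017), or with global guarantees under richness assumptions on the policy class (Ni and Kamgarpour, 2025). Comparing with the best safely reachable point is standard in safe exploration (Sui et al., 2015; Turchetta et al., 2016).

Mathematically, our starting point is the *mountain climbing problem*. Climbers on piecewise monotone routes from a common base to a common summit can ascend at equal altitude (Homma, 1952; Sikorski and Zarankiewicz, 1955). Goodman et al. (1989) give a quadratic bound for two climbers. With a tolerance, this becomes a weak Fréchet distance problem, for which general methods search a product space of size $n^Z$ (Har-Peled and Raichel, 2014). Buchin et al. (2019) solve the case of two curves on a line in linear time, using growing ranges related to our Algorithm 1. We know of no earlier polynomial-time test for arbitrarily many groups, nor of a determination of the exponent. Our nested oscillations resemble the crooked chains of Bing (1948). Our hardness proof adapts the inverse automata of Birget et al. (2000).

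## 2 Problem setting

There are $Z\ge2$ groups. Group $z$ has a finite graph $G_z$ with at most $n$ vertices. Vertices are *policies* and edges are permitted *updates*. Each policy $v$ gives its group a return $J(v)$, normalized to $[0,1]$. We assume nothing about the environments or parameterizations behind these returns. For example, $G_z$ may be a net of a parameter space or the sequence of checkpoints of a training run.

### 2.1 Introducing fairness

Fix a tolerance $\epsilon\in(0,1)$.

**Assumption 2.1** (Reversible updates). *Each $G_z$ is undirected.*

**Assumption 2.2** (Small updates). *Adjacent policies satisfy $|J(u)-J(v)|\le\epsilon$.*

A small enough symmetric trust region gives both properties.

**Definition 2.1** (Fair schedule). *A joint policy $x=(x_1,\dots,x_Z)$ is fair if its gap, $\max_zJ(x_z)-\min_zJ(x_z)$, is at most $\epsilon$. A fair schedule is a sequence of fair joint policies in which each is obtained from the previous one by updating one group. Its length is the number of updates.*

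**Definition 2.2** (Worst-case cost). *$D(n,Z,\epsilon)$ is the largest length of a shortest fair schedule, over all instances and all pairs of joint policies that some fair schedule joins.*

### 2.2 Motivating example

Let $\epsilon=1/6$ and let two groups have path graphs with the following returns, in units of $\epsilon$:

$$\text{group 1: }0,1,2,3,4,5,4,3,2,1,2,3,4,5,6;\qquad \text{group 2: }0,1,2,3,3,\dots,3,4,5,6.$$

When group 1 first reaches 5, group 2 must be past its plateau. When group 1 falls to 1, group 2 must be back in front of the plateau. So group 2 crosses the plateau three times, although its own learning curve never decreases. With more groups these repetitions multiply.

## 3 Algorithm and bounds for fair schedules

A *band* is an interval $[A,B]\subseteq[0,1]$. A policy is in the band if its return is, and $G_z[A,B]$ is the subgraph induced by such policies. A policy in the band is *low* if $J\le A+\epsilon$ and *high* if $J\ge B-\epsilon$. A joint policy is low, or high, if all its coordinates are. In either case it is fair.

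Given a fair $x$ in the band, let $C_z$ be the connected component of $x_z$ in $G_z[A,B]$. No group can get more than $\epsilon$ beyond the range available to another group. This suggests the new limits

$$B^+=\min\Big\{1,\ \min_z\max_{v\in C_z}J(v)+\epsilon\Big\},\qquad A^-=\max\Big\{0,\ \max_z\min_{v\in C_z}J(v)-\epsilon\Big\}. \tag{1}$$

---
**Algorithm 1** Signature of a fair joint policy $x$

1. Set $A\leftarrow\min_zJ(x_z)$ and $B\leftarrow\max_zJ(x_z)$. Compute $C_1,\dots,C_Z$.
2. Set $B\leftarrow B^+$ and recompute the components.
3. Set $A\leftarrow A^-$ and recompute the components.
4. If a component grew in this pass through lines 2–3, go to line 2.
5. Return the signature $([A,B],C_1,\dots,C_Z)$.

---

**Theorem 3.1** (Reachability). *Algorithm 1 stops within $Zn$ passes. Two fair joint policies are joined by a fair schedule if and only if their signatures are equal.*

Each pass searches the $Z$ graphs separately, so the test takes polynomial time. This is so even when every fair schedule is exponentially long.

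**Theorem 3.2** (Number of updates). *Let $k=\lceil(1+\epsilon)/(2\epsilon)\rceil$ and $d=\min\{Z,k\}$. Then*

$$D(n,Z,\epsilon)\le\min\{n^Z,\ Z(25Zn)^k\},$$

*and for $n\ge32/\epsilon$,*

$$D(n,Z,\epsilon)\ge(\epsilon n/16)^d.$$

*In particular, $D=\Theta(n^d)$ for fixed $Z$ and $\epsilon$. The lower bound uses path graphs, and it holds even if all groups may be updated at once.*

Appendix A proves Theorem 3.1 and the upper bound, and Appendix B proves the lower bound. The idea of the upper bound is to keep each group on a minimal path across the current band. The interior of such a path lies in a band narrower by $2\epsilon$, and changing from one family of such paths to another costs one factor of $Zn$.

The next result turns separate training runs into a fair joint run.

**Corollary 3.3** (Training runs). *Suppose each group has a run of at most $n$ policies from $x_z$ to $y_z$, inside a common band for which $x$ is low and $y$ is high. Suppose no run falls more than $\Delta\in[\epsilon,1]$ below its running maximum. Then a fair schedule that uses only these policies joins $x$ to $y$ in at most*

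$$2\lceil1/\epsilon\rceil\,Z\,(25Zn)^{\lceil(\Delta+\epsilon)/(2\epsilon)\rceil}$$

*updates.*

The proof is in Appendix A.4. By Lemma B.2, the exponent cannot be reduced below $\min\{Z,\lceil\Delta/(2\epsilon)\rceil\}$.

Some criteria constrain two statistics per policy. Examples are parity on two tasks, and equalized odds when one policy serves both the qualified and the unqualified members of a group. Let $J(v)\in[0,1]^2$, and impose Assumption 2.2 and Definition 2.1 in each coordinate.

**Theorem 3.4** (Two parity constraints). *With two returns per policy and $\epsilon=1/4$, deciding whether a fair schedule joins two joint policies is PSPACE-complete. For each fixed $Z$, the worst-case length of a shortest fair schedule is $\Theta(n^Z)$.*

The proof is in Appendix C. With one return and the same tolerance, the exponent never exceeds 3.

## 4 The trust-region and feedback settings

The proofs for this section are in Appendix D.

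### 4.1 Trust-region policy updates

Consider single-state MDPs with actions $a\in\mathbb R$ and Gaussian policies $\mathcal N(\theta_z,1)$. Returns are normalized to equal the mean reward per step. As in Satija et al. (2023), parity refers to the groups' rewards $r_z$, while the decision maker maximizes a separate reward $l$, whose mean we call *profit*. In one *step*, every group may change its policy by at most $1/2$ in KL divergence.

**Theorem 4.1** (Exponential slowdown). *Let $\epsilon\le1/(6Z)$, let $M\ge3$ be odd, and put $T=48MZ$. There are rewards in $[0,1]$ and an initial joint policy with the following properties.*

1. *The initial policy and the unconstrained optimum both have gap at most $\epsilon/4$, and a fair schedule joins them.*
2. *Unconstrained trust-region ascent reaches the optimum in $T$ steps.*
3. *Any sequence of steps through fair joint policies needs at least $M^Z$ steps to bring every group's profit to $2/3$ of its optimal value.*
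4. *Such a sequence never achieves this if it never lowers a group's profit.*

For $M=3$, each group's reward has a single dip, and $144Z$ steps become $3^Z$. The surrogate objective and constraints in update (10) of Satija et al. are exact in a single-state MDP. Part 4 therefore applies to their Algorithm 3 when that update is solved exactly.

### 4.2 Feedback between episodes

We now change the episodic protocol of Satija et al. so that a group starts each episode in the state where its previous episode ended. Read the vertices of $G_z$ as states, and let episodes have length one. In each episode a uniformly random group $z$ receives $J(x_z)$ and yields profit $l(x_z)\in[0,1]$. The learner then leaves that group in place or moves it to a neighbouring state.

An episode satisfies demographic parity exactly when its joint state is fair. The initial joint state is fair. The graphs are unknown, but at each state it occupies, the learner sees the profit, the neighbouring states and their returns. Regret over $K$ episodes is measured in $\frac1Z\sum_zl(x_z)$, against the best joint state reachable by a fair schedule. Write $D=D(n,Z,\epsilon)$.

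**Theorem 4.2** (Regret with feedback).

1. *Some learner is fair in every episode and has expected regret at most $Z(Zn+1)D$ for every $K$.*
2. *There is an instance on which every learner has regret at least $\min\{K,D\}/Z$ whenever all its episodes are fair, even if it knows the instance. A learner that knows this instance and ignores fairness reaches the same optimum with expected regret at most $Zn$.*

For fixed $\epsilon$, the regret is thus polynomial in $n$ and $Z$, although there are up to $n^Z$ joint states. No bound polynomial in $n$, $Z$ and $1/\epsilon$ together is possible. By Lemma B.2, this remains true when the initial and optimal states both have gap zero, so a strictly fair starting point does not help.

## 5 Discussion

The results identify what makes fair learning cheap in the episodic tabular setting. If a learner can toss a coin before each episode to choose between two fair joint policies, then the gap is convex in the bias of the coin, and it can pass from one to the other without an unfair episode. A Gaussian with fixed variance cannot do this, and neither can a population that occupies one state at a time. For Deep RL, this is a reason to allow mixtures of checkpoints. Theorem 4.1 makes no claim about such classes, or about Gaussians with learned variance.

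Some questions remain. Theorem 4.2 places the exponent of the regret between $d$ and $d+1$, and its learner is not claimed to be computationally efficient. The exponent in Corollary 3.3 may exceed the optimal one by one, even with many groups. Our upper bounds do not cover stochastic or irreversible feedback.

**Broader Impact Statement**

A fair schedule may repeatedly lower the return of a group whose own training would only have raised it. The constructions here are worst cases. They show that a rule requiring parity at all times should be assessed together with the ways in which the system is able to change.

## A Proofs of the upper bounds

Put $m=Zn$, $q=\lceil1/\epsilon\rceil$ and $F_j=Z\,5^j\,m^{\lceil j/2\rceil}$ for $j\ge0$. Then

$$F_{j-1}\le F_j/5,\qquad mF_{j-2}=F_j/25,\qquad F_j\le Z(25m)^{\lceil j/2\rceil}. \tag{2}$$

A component of $G_z[A,B]$ is *full* if it contains a low policy and a high policy. Every fair schedule can be reversed, by Assumption 2.1.

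### A.1 Two climbers

The first lemma is an interval form of the classical mountain climbing theorem. We derive it from Steinhaus's chessboard theorem (see Kulpa et al., 2000): if the cells of a rectangular board are coloured white or black, then either side-adjacent white cells connect the first column to the last, or side- or corner-adjacent black cells connect the first row to the last.

**Lemma A.1.** *Let $I_1,\dots,I_p$ and $K_1,\dots,K_r$ be closed subintervals of $[a,b]$. Suppose consecutive intervals in each list intersect, $a\in I_1\cap K_1$ and $b\in I_p\cap K_r$. Then one can go from $(1,1)$ to $(p,r)$ in fewer than $pr$ steps, changing one index by one at each step, through pairs $(i,j)$ with $I_i\cap K_j\ne\emptyset$.*

*Proof.* Extend the lists by

$$I_{-1}=\{a-1\},\quad I_0=K_0=[a-1,a],\quad I_{p+1}=K_{r+1}=[b,b+1],\quad I_{p+2}=\{b+1\}.$$

Colour the cell in column $i$ and row $j$ white if $I_i$ meets $K_j$. A black cell is positive if $I_i$ lies above $K_j$, and negative otherwise.

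Neighbouring black cells $(i,j)$ and $(i',j')$ have the same sign, namely that of $s-t$ for any $s\in I_i\cap I_{i'}$ and $t\in K_j\cap K_{j'}$. The first row has no negative cell and the last row has no positive cell. So no black path joins these rows, and a white path joins the outer columns. The only white cells in those columns are $(-1,0)$ and $(p+2,r+1)$.

Now clamp the indices to their original ranges. White cells stay white, because clamping a common point to $[a,b]$ gives a common point of the new pair. Removing loops leaves fewer than $pr$ steps. □

### A.2 Moving inside a band

**Proposition A.2.** *Let $j\ge1$, let $B-A\le j\epsilon$, and let $C_z$ be a full component of $G_z[A,B]$ for each $z$. The following hold with fair schedules inside $\prod_zC_z$.*

*(i) Any two joint policies, each of which is low or high, are joined in at most $F_j$ updates.*

*(ii) Every low joint policy is joined to some high one in at most $2F_{j-1}$ updates, and conversely.*

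*Proof.* Write $W=B-A$. If $W\le\epsilon$, every joint policy in the band is fair, low and high. Then (i) needs at most $m$ updates and (ii) needs none. We proceed by induction on $j$, assuming $W>\epsilon$ and hence $j\ge2$.

A *ladder* is a path in the band whose first vertex, its bottom, is its only low vertex, and whose last vertex, its top, is its only high vertex. A vertex that is both low and high is a ladder by itself. Interior vertices of a ladder have returns in $(A+\epsilon,B-\epsilon)$.

**Part 1: climbing ladders.** Given one ladder per group, we join the bottoms to the tops in at most $s=3F_{j-2}$ updates. By Assumption 2.2, an update that raises the return of a worst-off group preserves fairness. We use three phases.

First, if $W>2\epsilon$, move every group off its bottom, in increasing order of return. Groups that have moved lie above $A+\epsilon$, so each mover is worst off. Afterwards all returns lie in $(A+\epsilon,A+2\epsilon]$.

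Second, bring every group that is not at its top to its next-to-last vertex.

- If $W\le2\epsilon$, ladders have no interior, and there is nothing to do.
- If $2\epsilon<W\le3\epsilon$, all interior returns lie in $(A+\epsilon,A+2\epsilon]$. The groups can move freely, using at most $m\le F_{j-2}$ updates.
- If $W>3\epsilon$, every ladder has an interior. It runs from a low vertex to a high vertex of the band $[A+\epsilon,B-\epsilon]$. By (i) for that band, $F_{j-2}$ updates suffice.

Third, move the unfinished groups to their tops, in increasing order of return. Unfinished groups lie below $B-\epsilon$ and finished groups do not, so again each mover is worst off. The total is at most $2Z+F_{j-2}\le s$.

**Part 2: reaching ladders.** Let $x$ be low. In $C_z$, follow a path from $x_z$ towards a high vertex, and stop at the first high vertex. Let $u_z$ be the last low vertex on this path. The part from $u_z$ onwards is a ladder.

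Put $B'=\max\{A+\epsilon,B-\epsilon\}$. The part from $x_z$ to $u_z$ lies in $[A,B']$, and its component in that band is full. This is immediate if $B'=A+\epsilon$. Otherwise $x_z$ is not high in $[A,B]$, and the path without its last vertex lies in $[A,B']$ and ends at a return of at least $B'-\epsilon$.

Both $x$ and $u$ are low in $[A,B']$, which has width at most $(j-1)\epsilon$. By induction, $F_{j-1}$ updates take $x$ to the bottoms $u$. Symmetrically, $F_{j-1}$ updates take any high joint policy to the tops of some ladders. With Part 1 this proves (ii), since $F_{j-1}+s\le2F_{j-1}$.

**Part 3: exchanging a ladder.** Suppose all groups are at the bottoms of their ladders, and we wish to give group $z$ another ladder in $C_z$.

For a nonempty set $X$ of policies in the band, define the interval

$$I(X)=\{c\in[A,B-\epsilon]:\ c\le J(v)\le c+\epsilon\text{ for all }v\in X\}.$$

It is nonempty exactly when the returns in $X$ differ pairwise by at most $\epsilon$, and $I(X)\cap I(Y)=I(X\cup Y)$. It contains $A$ if all of $X$ is low, and $B-\epsilon$ if all of $X$ is high.

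We form two lists of intervals. The first comes from a simple path in $C_z$ from the old bottom to the new top. The second comes from the schedule of Part 1 with coordinate $z$ deleted. In each list consecutive intervals intersect, by fairness and Assumption 2.2.

Lemma A.1 now gives a fair schedule with at most $n(s+1)$ updates that ends at the tops of the new family of ladders. Reversing Part 1 brings the groups to its bottoms. The exchange costs at most $n(s+1)+s\le3ns$.

**Conclusion.** By Parts 1 and 2, each of the two joint policies in (i) is within $F_{j-1}+s$ updates of the bottoms of some family of ladders. At most $Z$ exchanges turn one family into the other. Using $m\ge2$ and (2), the total is at most

$$2F_{j-1}+2s+3ms\le2F_{j-1}+12mF_{j-2}\le\tfrac{22}{25}F_j.\qquad\square$$

### A.3 Proof of Theorem 3.1 and the upper bound in Theorem 3.2

Call a band that contains $x$ *closed for $x$* if $A^-\ge A$ and $B^+\le B$.

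**The algorithm finds the least closed band.** The initial band has width at most $\epsilon$, so its components are full. Whenever the components are full, $B^+\ge B$ and $A^-\le A$. By (1), they remain full after either replacement. Thus bands and components only grow.

At most $m-Z$ passes add a vertex, so there are at most $m$ passes. In the last pass both limits are computed from the final components, so the final band is closed.

Enlarging a band can only raise $B^+$ and lower $A^-$. By induction, every band closed for $x$ contains every band visited by the algorithm. The output is therefore the least band closed for $x$.

**The signature is invariant.** Let $[A,B]$ be closed for $x$, and let an update of group $z$ lead to a fair $x'$. Suppose $J(x'_z)>B$. Then $B<1$, so closedness gives a group $i$ with $\max_{C_i}J\le B-\epsilon$. If $i\ne z$, then $x'$ is unfair. If $i=z$, the update violates Assumption 2.2. The case $J(x'_z)<A$ is symmetric.

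Hence $x'_z\in C_z$, and the band is closed for $x'$ with the same components. By reversibility, $x$ and $x'$ have the same closed bands, and so the same signature.

**Equal signatures give a short schedule.** We move the groups as the algorithm runs. Initially $x$ is low. After line 2 the current joint policy is still low, and Proposition A.2(ii) takes it to a high one. After line 3 it is still high, and the same statement takes it to a low one.

All bands have width at most $q\epsilon$. So within $4mF_{q-1}$ updates we reach a low joint policy in the final components. If $y$ has the same signature, do the same from $y$ and join the two results by Proposition A.2(i). The length is at most

$$8mF_{q-1}+F_q\le F_{q+1}\le Z(25m)^k,$$

because $\lceil(q+1)/2\rceil=k$. Finally, a shortest schedule repeats no joint policy, which gives the bound $n^Z$. □

The same argument proves a fact needed below:

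$$x\text{ is joined to every low joint policy in the components of its signature.} \tag{3}$$

### A.4 Proof of Corollary 3.3

Treat each run as a path graph, and let the band be $[A,B]$. Consider the at most $q$ distinct levels $\min\{A+i\epsilon,B\}$, $i\ge1$.

For a level $h$, let $x^h_z$ be the policy just before run $z$ first exceeds $h$, or $y_z$ if it never does. Its return lies in $[h-\epsilon,h]$, and $x^B=y$. For the first level, $x$ is joined to $x^h$ in at most $m$ updates, since all returns involved lie in $[A,A+\epsilon]$.

Let $h<h'$ be consecutive levels, and put $A'=\max\{A,h-\Delta\}\le h-\epsilon$. Let $u_z$ be the last policy at or before $x_z^h$ with return at most $A'+\epsilon$. By Assumption 2.2, the run from $u_z$ to $x_z^h$ lies in $[A',h]$. By the bound on dips, its continuation to $x_z^{h'}$ lies in $[A',h']$.

In both bands $u$ is low. Moreover $x^h$ is high in the first and $x^{h'}$ is high in the second. Both bands have width at most $\Delta+\epsilon$. Proposition A.2(i) joins $x^h$ to $u$ and $u$ to $x^{h'}$, in at most $2F_{\lceil\Delta/\epsilon\rceil+1}$ updates in total. Sum over the levels and apply (2). □

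## B Proofs of the lower bounds

A *ramp* between two different returns is a path of $q$ edges with equally spaced returns. Ramps satisfy Assumption 2.2. Let $M=\lfloor n/(4q)\rfloor$. For $n\ge32/\epsilon$ we have $M-1\ge\epsilon n/16\ge2$. Every graph below has at most $3Mq+1\le n$ vertices.

### B.1 Nested oscillations

Given a centre $\mu$ and a number $\epsilon'>\epsilon$, put $a_i=\mu-i\epsilon'$ and $b_i=\mu+i\epsilon'$.

- *Core $0$* is a path of $M$ edges with constant return $\mu$.
- For $i\ge1$, *core $i$* starts at $a_i$ and consists of $M$ ramps alternating between $a_i$ and $b_i$. The $M+1$ ends of these ramps are its *turning points*.
- *Follower $i$* is a ramp from $0$ to $a_i$, then core $i$, then a ramp up to $1$.

**Lemma B.1.** *Suppose one group's path contains core $i$, and followers $0,\dots,i-1$ are among the other groups. Then a fair schedule needs at least $M^{i+1}$ updates to take that group across core $i$, in either direction.*

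*Proof.* The case $i=0$ is clear. For $i\ge1$, the group visits the turning points in order. When it is at return $a_i$, follower $i-1$ has return at most $a_i+\epsilon<a_{i-1}$, and so lies before its core. When it is at $b_i$, that follower has return above $b_{i-1}$, and so lies after its core.

Follower $i-1$ therefore crosses its core in each of the $M$ time intervals between first visits to consecutive turning points. Apply induction. □

Only the fairness of each joint policy and the fact that no vertex is skipped were used. So this count, like those below, also holds for simultaneous updates.

**Lemma B.2.** *Let $n\ge32/\epsilon$, $\Delta\in[\epsilon,1]$ and $e=\min\{Z,\lceil\Delta/(2\epsilon)\rceil\}$. There are $Z$ paths from return $0$ to return $1$, none of which falls more than $\Delta$ below its running maximum, such that a fair schedule from the starts to the ends exists and needs at least $M^e$ updates.*

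*Proof.* Take $\mu=1/2$ and $\epsilon'>\epsilon$ with $2(e-1)\epsilon'<\Delta$. Use followers $0,\dots,e-1$, and give any other group a ramp from $0$ to $1$. Proposition A.2 in the band $[0,1]$ gives existence, and Lemma B.1 gives the length. □

### B.2 Proof of the lower bound in Theorem 3.2

To obtain the exact exponent, we use two groups that unlock each other's progress in turn.

We have $d\ge2$ and $(2d-3)\epsilon<1$. Choose $\zeta\in(0,\epsilon]$ so that $\epsilon'=\epsilon+\zeta$ satisfies $(2d-3)\epsilon'+\zeta<1$. Put

$$\mu=(d-1)\epsilon',\qquad \alpha=a_{d-2}=\epsilon+\zeta,\qquad \beta=b_{d-2}=(2d-3)\epsilon',\qquad \lambda=\zeta/M.$$

The groups are as follows.

- The *driver* has core $d-2$, with an arm attached at each end. For $t=1,\dots,M$ in order, extend one arm by a ramp up to a peak $p_t$ of return $\beta+t\lambda$, followed by a ramp down to a trough $v_t$ of return $\alpha-t\lambda$. Use the right arm for odd $t$ and the left arm for even $t$.
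- The *gatekeeper* begins at a vertex $g_0$ of return $\alpha-\epsilon$. For $t=1,\dots,M$, its path ramps up to $\beta-\epsilon+t\lambda$ and then down to a vertex $g_t$ of return $\alpha-\epsilon-t\lambda$.
- The other groups are followers $0,\dots,d-3$, together with $Z-d$ ramps from $0$ to $1$.

In the initial joint policy $x$, the driver is at the first vertex of its core and the gatekeeper is at $g_0$. Every other group is on its first ramp, at a return in $[\alpha-\epsilon,\alpha]$. In the target $y$, the driver is at $v_M$, which has return $\epsilon$. The gatekeeper is at $g_M$ and the other groups are at their first vertices, all with return $0$. Both $x$ and $y$ are fair.

**Part 1: the target is reachable.** Let $[A,B]$ be the band in the signature of $x$. Suppose every group has a path from $x_z$ that stays at or above $A$ and reaches a return of at least $h$. We claim that

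$$B\ge\min\{1,h+\epsilon\}.$$

Indeed, if $B<1$, closedness gives a component with returns at most $B-\epsilon$. By Assumption 2.2, that group's path cannot leave this component, so $h\le B-\epsilon$. Symmetrically, if every group can reach a return of at most $h$ without exceeding $B$, then $A\le\max\{0,h-\epsilon\}$.

Suppose that $A\le\alpha-\epsilon-(t-1)\lambda$, which holds for $t=1$. Without going below $A$, the gatekeeper can reach $\beta-\epsilon+t\lambda$, the driver can reach $\beta$, and the other groups can reach $1$. Since $t\lambda\le\epsilon$, the claim gives $B\ge\beta+t\lambda$.

Without exceeding $B$, the driver can now reach $v_t$. The gatekeeper starts at a return of at most $\alpha-t\lambda$, and the other groups can descend to $0$. Hence $A\le\alpha-\epsilon-t\lambda$.

By induction, $A=0$ and $B\ge\beta+\zeta$. So $y$ is low and lies in the components of the signature. It is reachable by (3).

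**Part 2: every schedule is long.** Consider the first time the gatekeeper is at $g_t$. Its returns so far are at most $\beta-\epsilon+t\lambda$, so the driver has never visited a peak $p_{t'}$ with $t'>t$. By fairness, the driver's current return is at most $\alpha-t\lambda$. The only such vertex it can have reached is $v_t$.

The driver therefore visits $v_1,\dots,v_M$ in order. These lie on alternating arms, so it crosses its core at least $M-1$ times. By Lemma B.1, the schedule has length at least

$$(M-1)M^{d-1}\ge(\epsilon n/16)^d.\qquad\square$$

## C Proof of Theorem 3.4

Let $o=(\frac12,\frac12)$. The *right loop* is the four-cycle $o,(\frac34,\frac34),(1,\frac12),(\frac34,\frac14)$, oriented in this order. The *left loop* is its mirror image in the vertical line through $o$. Their union $\Gamma$ has no triangle. Two distinct points of $\Gamma$ are within $1/4$ in both coordinates exactly when they are adjacent.

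We use graphs in which $J$ maps edges to edges of $\Gamma$, and distinct edges at any one vertex have distinct images.

**The groups move in lockstep.** In a fair joint policy, the returns occupy one point of $\Gamma$ or both ends of one edge $uv$. In the second case, suppose a group moves from $u$ to $w$. Another group is at $v$, so $w$ is equal or adjacent to $v$. Since $\Gamma$ has no triangle, $w=v$.

Thus, between consecutive times at which all returns coincide, every update lies over one edge of $\Gamma$. Each group has at most one edge available over it. The net effect is that no group moves, or that every group crosses that edge. Conversely, if every group has such an edge, they can cross it fairly one after another.

**Hardness.** Given a 3-CNF formula and two satisfying assignments, it is PSPACE-complete to decide whether single-variable flips lead from one to the other through satisfying assignments (Gopalan et al., 2009). We may assume that there are at least two clauses and that each of the $p$ variables occurs.

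Make one group per clause. Its graph has *hubs* $(\sigma,j)$ of return $o$, where $\sigma$ is an assignment to the clause's variables that satisfies it and $1\le j\le p$. Let $\sigma^j$ be $\sigma$ with variable $j$ flipped, or $\sigma$ itself if $j$ is not in the clause. Add the following four-edge paths, with new interior vertices:

- from $(\sigma,j)$ to $(\sigma,j+1)$ around the right loop, for $j<p$;
- from $(\sigma,j)$ to $(\sigma^j,j)$ around the left loop, whenever $\sigma^j$ satisfies the clause.

Each hub has at most one outgoing and one incoming path per loop, so the condition on edges holds.

Start every group at the restriction of the first assignment, with index $1$. By the lockstep property, a circuit of the right loop shifts the common index $j$. A circuit of the left loop flips variable $j$ in all clauses, and is possible exactly when all of them remain satisfied. So the hubs of the second assignment, with index $1$, are reachable exactly when the two assignments are connected. Membership in PSPACE follows from Savitch's theorem.

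**Length.** For fixed $Z$ and large $n$, choose distinct primes $p_1,\dots,p_Z\in[n/8,n/4]$. Let $G_z$ be a cycle that winds $p_z$ times around the right loop. By the lockstep property and the Chinese remainder theorem, the joint policy reached after $\lfloor\frac12\prod_zp_z\rfloor$ circuits cannot be reached with fewer circuits in either direction. This gives $\Omega(n^Z)$, and $n^Z$ is always an upper bound. □

## D Proofs for Section 4

### D.1 Proof of Theorem 4.1

For $i=1,\dots,Z$, put $a_i=\frac12-3i\epsilon$ and $b_i=\frac12+3i\epsilon$. Define a continuous reward $r_i$ that equals $a_Z$ on $(-\infty,0]$ and then proceeds with slopes $\pm\epsilon/4$. It rises to $a_i$, makes $M$ alternating passes between $a_i$ and $b_i$, rises to $b_Z$, and is constant afterwards. Call the interval occupied by the $M$ passes its core.

Core $Z$ is $[0,S]$, where $S=24MZ=T/2$. Every $r_i$ equals $b_Z$ on $[S,\infty)$. The return $J_i(\theta)=\mathbb E_{a\sim\mathcal N(\theta,1)}r_i(a)$ is $(\epsilon/4)$-Lipschitz and lies within $\epsilon/4$ of $r_i(\theta)$.

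Let $l(a)=\exp(-(a-T)^2/(2S^2))$. The profit at $\theta$ is proportional to

$$\exp\Big(-\frac{(\theta-T)^2}{2(S^2+1)}\Big).$$

It decreases strictly with $|\theta-T|$, and it is below $2/3$ of its maximum when $\theta\le S$. The trust region is $|\theta'-\theta|\le1$. Start every group at $\theta=0$.

*Parts 1 and 2.* The returns at $0$ lie in $[a_Z,a_Z+\epsilon/4]$, and those at $T$ lie in $[b_Z-\epsilon/4,b_Z]$. Apply Proposition A.2 to the policies $\theta=0,1,\dots,T$ in the band $[a_Z,b_Z]$ to get a fair schedule. Unconstrained ascent visits these policies in order.

*Part 3.* A group that crosses core $i\ge2$ comes within $1/2$ of each of its $M+1$ turning points, in order. There its return is within $\epsilon/2$ of $a_i$ or $b_i$. At a turning point of value $a_i$, fairness gives

$$r_{i-1}(\theta_{i-1})\le a_i+\tfrac\epsilon2+\epsilon+\tfrac\epsilon4<a_{i-1},$$

so group $i-1$ is to the left of its core. Likewise it is to the right of its core at a turning point of value $b_i$.

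Each crossing of core $i$ thus contains $M$ crossings of core $i-1$. Crossing core $1$ takes at least $M$ steps. So group $Z$ needs at least $M^Z$ steps to reach $S$.

*Part 4.* Before group $Z$ reaches $S$, group $Z-1$ must cross its core from right to left. That core lies in $[0,S]$, so this lowers its profit. □

### D.2 Proof of Theorem 4.2

*Part 1.* Let the *known graphs* consist of the visited states, their incident edges and the endpoints of those edges. They form an instance with at most $n$ vertices per group, all of whose returns are known.

As long as a fair schedule in the known graphs leads to a joint state with an unvisited coordinate, the learner follows a shortest one. This takes at most $D$ updates, and it happens at most $Zn$ times.

When no such schedule remains, every joint state reachable in the known graphs has only visited coordinates. All its true updates are therefore known. By reversibility, the known reachable set is then the true reachable set of the initial state, and all profits on it are known. The learner moves to its best element in at most $D$ further updates and stays there.

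Each update waits $Z$ episodes in expectation for its group to be drawn, and an episode has regret at most $1$. This gives the bound $Z(Zn+1)D$.

*Part 2.* Take an instance and a pair $x,y$ that attain $D$, and start at $x$. Let $l$ equal $1$ at each $y_z$ and $0$ elsewhere. If every episode is fair, the joint states form a fair schedule with pauses. So none of the first $\min\{K,D\}$ episodes starts at $y$, and each has regret at least $1/Z$.

Without the constraint, each group reaches $y_z$ after fewer than $n$ of its own episodes, hence within $Zn$ episodes in expectation. Until then it contributes $1/Z$ to the regret of each episode. Summing over the groups gives at most $Zn$. □
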